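# The Sample Complexity of Subspace Clustering with Missing Data, to Within One Column

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace clustering with missing data (SCMD) seeks several $r$-dimensional subspaces of $\mathbb R^d$ from unlabeled columns, each observed on $\ell$ random entries. Pimentel-Alarcón and Nowak showed that $(r+1)(d-r+1)$ columns per subspace suffice when $\ell$ is a large enough multiple of $\max\{r,\log d\}$. We determine the true requirement to within one column, for every $\ell$ from $r+1$ to any constant multiple of $\max\{r,\log d\}$, and for ranks up to linear in $d$. Two conditions are necessary: each subspace must have at least $r(d-r)/(\ell-r)$ columns, and these must observe every row $r$ times. We show that with high probability these conditions leave finitely many solutions, and that one more column leaves exactly one. Above a logarithmic rank, the sample complexity is exactly $d-r+1$ for $\ell=2r$, and exactly $r(d-r)+1$ for $\ell=r+1$.

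## 1. Introduction

Suppose the columns of a matrix $\mathbf X$ come from a collection $\mathcal U^\star$ of $r$-dimensional subspaces of $\mathbb R^d$. In SCMD one sees $\ell$ entries of each column, and must recover $\mathcal U^\star$ and the subspace of each column.

How many columns $N_k$ must the $k$th subspace supply? It has $r(d-r)$ degrees of freedom, and each column removes at most $\ell-r$ of them. Early guarantees were far above this count (Eriksson et al., 2012). Pimentel-Alarcón & Nowak (2016, Theorem 1) showed that $N_k\ge(r+1)(d-r+1)$ suffices if $r\le d/6$ and $\ell\ge\max\{12(\log(d/\epsilon)+1),2r\}$, with failure probability $K(r+1)\epsilon$ for $K$ subspaces. This exceeds the count by a factor of at least $\ell-r$, and it does not cover $\ell<2r$. The single-subspace theorem of Pimentel-Alarcón et al. (2015a) has the same two gaps.

Sharper results exist in other models. Aggarwal & Aeron (2015) reach the parameter count for unions of subspaces using general linear measurements in place of entries. Garamvölgyi et al. (2025) give a sharp threshold for completing one matrix of fixed rank from Erdős–Rényi samples. For the related problem of rigidity of random graphs, minimum degree is the only obstruction in fixed dimension (Lew et al., 2023). Krivelevich et al. (2023) conjectured that the parameter count takes over in high dimension, and Peled (2026) determined the rigidity rank of sparse random graphs up to a factor $1+o(1)$. We obtain the exact count for sampled entries, with unknown labels and with rank allowed to grow.

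### Organization and Main Contributions

Section 2 gives the model and the main theorem. Section 3 states that the constraints from one subspace reach full rank with no surplus at all. Section 4 explains the obstacle to such an exact statement and gives the result that overcomes it. Section 5 derives exact sample complexities. Section 6 contains all proofs.

## 2. Model and Main Result

Let $\mathcal U^\star=\{S_1,\dots,S_K\}$, and let $\mathbf X$ have $N_k$ columns from $S_k$. Assume:

- **A1** The $S_k$ are independent, uniformly distributed $r$-dimensional subspaces of $\mathbb R^d$.
- **A2** Given the subspaces, the columns are independent, and each has a density on its subspace.
- **A3** Column $j$ is observed on a uniformly random $\ell$-subset $\omega_j$ of $[d]$. These sets are independent of each other and of the data.

A subscript $\sigma\subset[d]$ denotes restriction to the rows in $\sigma$. A subspace $S$ *fits* column $\mathbf x_j$ if $(\mathbf x_j)_{\omega_j}\in S_{\omega_j}$. A *solution* is a collection of $K$ subspaces of dimension $r$, with repetitions allowed, such that every column fits one of them. Consider these conditions, each required for every $k$:

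- **(i)** $N_k\ge r(d-r)/(\ell-r)$.
- **(i⁺)** $N_k\ge r(d-r)/(\ell-r)+1$.
- **(ii)** Every row is observed in at least $r$ of the columns from $S_k$.

Put $B=\max\{r,\log d\}$.

**Theorem 1.** *Fix $\alpha\ge1$ and $0<\gamma<1$. There are $c,C>0$, depending only on $\alpha,\gamma$, with the following property. Assume **A1**–**A3** and*
$$1\le r<\ell\le\min\{\alpha B,\ \gamma d\}.\tag{1}$$

*(a) Almost surely, if* (i) *or* (ii) *fails, there are infinitely many solutions.*

*(b) With probability at least $1-CKB^{-c}$, both of the following implications hold:*

- *If* (i) *and* (ii) *hold, there are finitely many solutions.*
- *If* (i⁺) *and* (ii) *hold, $\mathcal U^\star$ is the only solution.*

Almost surely each column fits only its own member of $\mathcal U^\star$. Uniqueness therefore also determines the clustering and all missing entries.

## 3. Counting the Constraints

Consider one subspace $S$ with $N$ columns, and write
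$$n=d-r,\qquad m=\ell-r,\qquad p=\ell/d.$$
Give $S$ a basis $U$ whose first $r$ rows form the identity, and write the columns as $Uv_j$. Parameters are *generic* if they are algebraically independent over $\mathbb Q$. Under **A1**–**A2**, the free entries of all the bases and all the $v_j$ are jointly generic almost surely. We assume this throughout. In particular, any $r$ rows of $U$ are independent.

For $|R|\ge r$, let $W_R$ be the space of vectors in $S^\perp$ supported on $R$. It has dimension $|R|-r$, and its nonzero vectors have more than $r$ nonzero entries. Counting dimensions gives
$$W_R+W_{R'}=W_{R\cup R'}\quad\text{if }|R\cap R'|\ge r.\tag{2}$$

**Definition 1.** Let $\mathcal F=(\sigma_j)$ be a family of sets of size at least $r$. For generic $v_j\in\mathbb R^b$, put
$$\mathcal W_b(\mathcal F)=\sum_jW_{\sigma_j}\otimes v_j\subset S^\perp\otimes\mathbb R^b,\qquad f_b(\mathcal F)=bn-\dim\mathcal W_b(\mathcal F).$$
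We omit $\mathcal F$ when it is $(\omega_j)_{j\le N}$. A set $R$ is *locked* if $W_R\otimes\mathbb R^r\subset\mathcal W_r(\mathcal F)$.

By genericity, these dimensions and the locked sets depend only on the family. The number $f_r$ counts the degrees of freedom that the observations leave to $S$. This is the Jacobian approach of Singer & Cucuringu (2010) and Király et al. (2015). We vary $b$ while keeping $S$ fixed.

**Theorem 2.** *Assume* (1) *and $Nm\ge rn$. The probability that every row is observed at least $r$ times and yet $f_r>0$ is at most $CB^{-c}$.*

## 4. What Makes the Last Columns Hard?

When $Nm=rn$, a single redundant observation makes $f_r$ positive. Estimates that lose a small fraction of the constraints cannot exclude this directly. We show instead that one redundancy produces many implied observations, and that these supply the slack such estimates need.

Define the *closure* of column $j$ by
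$$\Gamma_j=\omega_j\cup\{i:\ W_{\omega_j\cup\{i\}}\otimes v_j\subset\mathcal W_r\}.$$
By (2), replacing any of the $\omega_j$ by their closures leaves $\mathcal W_r$ unchanged.

A relation among the constraints must involve many entries, and each of them is implied by the others. As the entries are placed at random, this is unlikely unless many closures are large. Closures and the size of relations are used in a related way by Lew et al. (2023) and Peled (2026). The key new step is the following.

**Theorem 3.** *Fix $C_1$ and $\gamma<1$, and let $r$ be sufficiently large. Suppose $r<\ell\le\min\{C_1r,\gamma d\}$ and $rn\le Nm<2rn$. Put $\delta=r^{-1/100}$. With probability at least $1-e^{-\sqrt d}$, the following holds: if at least $r/2$ columns have $|\Gamma_j|\ge\ell+\delta d$, then all but $150\delta^2N$ of the sets $\omega_j$ are locked.*

The closures depend on the whole sample, so they cannot be treated as fresh observations. We handle this by working at a level $b\ll r$. There, only a few closures are used at a time, and a union bound over all their possible values is affordable.

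## 5. Implications

**Corollary 1.** *Let $K$ be fixed, $r\le d/6$ and $d\to\infty$. With probability tending to one, $\mathcal U^\star$ is the only solution in each of these cases:*

1. *$\ell\ge\max\{2r,12\log d\}$ and all $N_k\ge d$.*
2. *$\ell=2r$, $r\ge8\log d$ and all $N_k=d-r+1$.*
3. *$\ell=r+1$, $r\ge2\sqrt{\log d}$ and all $N_k=r(d-r)+1$.*

*For $K\ge2$, cases 2 and 3 are exact. With one column fewer per subspace, with probability tending to one over the sampling pattern, uniqueness fails on a set of subspaces and columns of positive Lebesgue measure.*

Case 1 replaces $(r+1)(d-r+1)$ by $d$ under the sampling assumption of Pimentel-Alarcón & Nowak (2016). Case 3 attains the least possible number of entries per column and, for that $\ell$, the least possible number of columns.

**Remark 1.** Our failure bound tends to zero slowly, and its constants are not optimized. For very large $K$ or very small $\epsilon$, the earlier theorem gives a better probability at its larger sample size. In general we leave uniqueness undecided at the single value $N_k=\lceil rn/m\rceil$. The results concern identifiability and do not supply an efficient recovery algorithm.

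## 6. Proofs

Constants $c,C>0$ may change from line to line. They depend only on $\alpha,\gamma$, or on $C_1,\gamma$ in Theorem 3. We may assume that $B$, and hence $d$, is large. "With high probability" (w.h.p.) means with probability at least $1-CB^{-c}$.

### Algebraic Lemmas

The transcendence degree of the values of a rational map at a generic point equals the rank of its Jacobian. We use two instances.

**Lemma 1.** *Let $\mathcal F=(\sigma_j)_{j\le N}$.*

*(a) The map from the free entries of $U$ and the $v_j$ to the entries $(Uv_j)_{\sigma_j}$ has generic rank $rN+rn-f_r(\mathcal F)$.*

*(b) The map $S\mapsto(S_{\sigma_j})_j$ has generic rank $r\dim\sum_jW_{\sigma_j}$.*

*Proof.* A tangent vector at $U$ is a $d\times r$ matrix $H$ with zero first $r$ rows. These matrices form a space dual to $S^\perp\otimes\mathbb R^r$. In (a), $H$ extends to a kernel vector exactly when $(Hv_j)_{\sigma_j}\in S_{\sigma_j}$ for all $j$, and the extension is unique. This condition says that $H$ annihilates $\mathcal W_r(\mathcal F)$. In (b), $H$ is in the kernel exactly when its columns annihilate every $W_{\sigma_j}$. □

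Part (a) of the next lemma is known (Whiteley, 1989; Pimentel-Alarcón et al., 2015b). Its short proof by Hall's theorem is familiar from coding theory (Dau et al., 2013).

**Lemma 2.** *(a) Let $R_1,\dots,R_s$ have sizes greater than $r$. If every nonempty subfamily satisfies $|\bigcup R_a|-r\ge\sum(|R_a|-r)$, then $\sum W_{R_a}$ is direct.*

*(b) For a subspace $Y\subset S^\perp$, the maximal sets $R$ with $|R|>r$ and $W_R\subset Y$ satisfy $\sum_R(|R|-r)\le\dim Y$.*

*Proof.* (a) Form an $n\times d$ matrix with $|R_a|-r$ generic rows supported on each $R_a$, and with all remaining rows generic. Hall's condition holds after deleting any $r$ columns, so all maximal minors are nonzero. The kernel is therefore an $r$-dimensional subspace with nonzero maximal minors, and for it the sum is direct. Directness is a Zariski open condition on such subspaces, defined over $\mathbb Q$, so it holds for $S$.

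(b) By (2), two distinct maximal sets share fewer than $r$ rows. It suffices to check the hypothesis of (a). If it fails, choose subsets $R'_a$ of distinct maximal sets, each of size greater than $r$, whose union $R'$ satisfies
$$|R'|-r<\sum(|R'_a|-r),$$
with the right side minimal. At least two sets occur. Delete one row from one set, discarding that set if its size becomes $r$. By minimality, (a) applies to the resulting family. Its spaces span dimension at least $|R'|-r$, so $W_{R'}\subset Y$. By (2) and maximality, $R'$ lies in two distinct maximal sets, a contradiction. □

For a subspace $Z\supset S$ and $|\sigma|\ge r$, put
$$z(Z)=\dim Z-r,\qquad\Delta(Z,\sigma)=\dim Z_\sigma-r.$$
The next lemma relates consecutive levels, in the spirit of the Horace method in interpolation (Hirschowitz, 1985).

**Lemma 3.** *For each $\mathcal F$ and $b\ge1$ there is a subspace $Z=Z_b(\mathcal F)\supset S$ such that, for all $\sigma$,*
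$$z(Z)=f_b(\mathcal F)-f_{b-1}(\mathcal F),\qquad \Delta(Z,\sigma)=f_b(\mathcal F)-f_b(\mathcal F,\sigma).$$

*Proof.* The space $F$ of $d\times b$ matrices annihilating $\mathcal W_b(\mathcal F)$ has dimension $f_b(\mathcal F)+rb$. Take a further generic $v\in\mathbb R^b$ and put $Z=Fv$. The matrices in $F$ that kill $v$ form the analogous space for $\mathbb R^b/\mathbb Rv$, in which the images of the $v_j$ are generic. This space has dimension $f_{b-1}(\mathcal F)+r(b-1)$, which gives the first formula. Adding $\sigma$ with coefficient $v$ imposes $(Hv)_\sigma\in S_\sigma$ on $H\in F$. This condition has codimension $\Delta(Z,\sigma)$. □

Fix one such $Z_b(\mathcal F)$ for each $b$ and $\mathcal F$. The lemma shows that $f_b$ is nondecreasing in $b$. Specializing the coefficient vectors of two families to complementary coordinate blocks cannot increase rank, so
$$f_{a+b}(\mathcal F,\mathcal F')\le f_a(\mathcal F)+f_b(\mathcal F').\tag{3}$$
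A splitting of this kind, into $r$ blocks, appears in Pimentel-Alarcón et al. (2015a).

**Lemma 4.** *Put a family of $N$ sets, possibly random, in uniformly random order $\sigma_1,\dots,\sigma_N$. Let $\mathcal F_t$ consist of the first $t$ sets.*

*(a) Let $\kappa\in[0,1]$ and $\xi\ge0$. Suppose that for all $t<L$ and $1\le a\le b$, the space $Z=Z_a(\mathcal F_t)$ satisfies $\mathbb E\Delta(Z,\sigma_{t+1})\ge\kappa\,\mathbb Ez(Z)-\xi$. Then*
$$\mathbb Ef_b(\mathcal F_L)\le nb\,\mathbb P(\mathrm{Bin}(L,\kappa)<b)+L\xi.$$

*(b) For $t<N$, the expected number of members not locked by the whole family is at most $\frac N{N-t}\mathbb Ef_r(\mathcal F_t)$.*

*Proof.* (a) The numbers $\phi_a(t)=\mathbb Ef_a(\mathcal F_t)$ satisfy $\phi_0=0$, $\phi_a(0)=an$ and
$$\phi_a(t+1)\le(1-\kappa)\phi_a(t)+\kappa\phi_{a-1}(t)+\xi.$$
Induction gives $\phi_a(t)\le n\,\mathbb E(a-\mathrm{Bin}(t,\kappa))_++t\xi$.

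(b) If adding $\sigma$ does not reduce $f_r$, the current span contains $W_\sigma\otimes v$ for generic $v$, and hence for all $v$. So at most $f_r(\mathcal F_t)$ of the last $N-t$ sets are unlocked. Now average over the order. □

### Properties of the Sampling Pattern

For one subspace, put
$$\mu=\frac{Nm}n,\qquad D=Np=\mu\Big(1+\frac{r(1-p)}m\Big),\qquad q_N=\mathbb P(\mathrm{Bin}(N,p)<r).$$
Call $N$ *admissible* if $r\le\mu\le11B$ and $q_N\le B^2/d$.

In Theorems 1(b) and 2 we may assume that $N$ is admissible, and under (i⁺) that $N-1$ is admissible too. There are three points to check.

- If $N>\lceil10Bn/m\rceil$, keep only that many columns. They satisfy (ii) with probability at least $1-d^{-3}$, and the conclusions persist when columns are added.
- If $q_N>B/d$, then (ii) has probability at most $(1-q_N)^d\le e^{-B}$, because the row counts are negatively associated (Joag-Dev & Proschan, 1983). There is then nothing to prove.
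- Otherwise $q_{N-1}\le q_N/(1-\gamma)\le B^2/d$.

For admissible $N$ we have
$$D\ge cB,\qquad\mu\ge c\sqrt B,\qquad D\ge(1+c)r,\qquad \ell\le Cr\ \text{ if }\mu<2r.\tag{4}$$
The first bound follows from $D\ge r$ when $B=r$, and from $(1-p)^N\le q_N$ when $B=\log d$. The second follows from $D\le2\mu^2$. If $\mu<2r$ and $m\ge r$, then $D\le4r$, so $\ell\le\alpha B\le Cr$. This proves the last bound. The third now follows from the formula for $D$.

Fix a constant $0<\varepsilon<\min\{1/8,1-\gamma\}$ so small that $(1-\varepsilon)D\ge(1+c)(r+1)$. Put $t_0=\varepsilon d/\ell$. A set is *giant* if it omits at most $t_0$ rows. Any two giant sets share more than $r$ rows.

**Lemma 5.** *For admissible $N$, w.h.p. the following holds. Let sets $R_a$ of size greater than $r$ satisfy $\sum(|R_a|-r)\le n$. If at least $(1-\varepsilon^2)N$ of the $\omega_j$ lie in some $R_a$, then one of the $R_a$ is giant.*

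*Proof.* It suffices to show that every non-giant $R$ of size $\rho>r$ contains fewer than $(1-\varepsilon^2)Nx$ of the $\omega_j$, where $x=(\rho-r)/n$. We may assume $\rho\ge\ell$. Then
$$\mathbb P(\omega_j\subset R)=\prod_{i=0}^{\ell-1}\frac{\rho-i}{d-i}\le xe^{-u},\qquad u=(\ell-1)\log\frac d\rho\ge\frac\varepsilon2.$$
Put $s=u+\log(1-\varepsilon^2)\ge u/2$. By Chernoff's inequality, the failure probability for $R$ is at most
$$\exp\big(-(1-\varepsilon^2)Nx(s-1+e^{-s})\big)\le e^{-cNxu}\le e^{-c\mu\rho\log(d/\rho)}.$$
The last step uses $Nx\ell\ge D(\rho-r)\ge D\rho m/\ell\ge c\mu\rho$.

For $\rho\le d/2$, we have $\log\binom d\rho\le3\rho\log(d/\rho)$. For $\rho>d/2$ and $t=d-\rho>t_0$, we have $\log\binom d\rho\le t\log(e\ell/\varepsilon)$ and $\rho\log(d/\rho)\ge t/2$. Since $\mu\ge c\sqrt B\gg\log\ell$, the union bound is at most $e^{-c\mu}$. □

Column $j$ is *private* to row $i$ in a set $T$ if $\omega_j\cap T=\{i\}$. Call $T$ *stuck* if $|T|\le t_0$ and each of its rows has at most $r+1$ private columns. Let $\widehat T$ be the union of all stuck sets and all the $\omega_j$ that meet them.

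**Lemma 6.** *For admissible $N$, w.h.p.:*

*(a) If* (ii) *holds, every nonempty $T$ with $|T|\le t_0$ has a row with at least $r$ private columns.*

*(b) $|\widehat T|\le d^{1/3}$.*

*(c) No three of the $\omega_j$ coincide.*

*Proof.* Fix $T$ of size $1\le t\le t_0$. Let $M$ count the columns that meet $T$ exactly once. Let $M'$ count the entries in $T$ of the other columns. A violation of (a) gives $M\le(r-1)t$ and $M'\ge t$. A stuck set gives $M\le(r+1)t$.

A column meets $T$ exactly once with probability at least $tp(1-tp)$. Hence $\mathbb EM\ge(1-\varepsilon)Dt$, and $\mathbb P(M\le(r+1)t)\le e^{-c_2Dt}$ for a constant $c_2>0$. A union bound excludes both events for all $t$ with $\log(ed/t)\le c_2D/2$.

If any other $t$ remains, (4) gives $D,\ell=O(\log d)$ and $tp\le d^{-3c_3}$ for a constant $c_3>0$. Put $y=d^{c_3}$. A column meets $T$ in $h$ rows with probability at most $(tp)^h/h!$. Thus, for $0\le x\le1$,
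$$\mathbb E\,x^My^{M'}\le\exp\big(-Dt(1-x)+2N(ytp)^2\big)\le\big(2e^{-D(1-x)}\big)^t.$$
For $s\in\{r-1,r+1\}$, take $x=s/D$ and put $\pi_s=2e^{-D}(eD/s)^s$, with $\pi_0=2e^{-D}$. Markov's inequality gives
$$\mathbb P(M\le st)\le\pi_s^t,\qquad\mathbb P(M\le st,\ M'\ge t)\le(\pi_s/y)^t.$$
In this range $q_N\ge\frac12e^{-D}D^{r-1}/(r-1)!$. Stirling's formula and admissibility therefore give $\pi_s\le(\log d)^C/d$. Multiplying by $\binom dt\le(ed/t)^t$ and summing proves (a), and excludes stuck sets of size at least $d^{1/4}$.

If no $t$ remained, $\widehat T$ is empty. Otherwise $t_0\ge2d^{1/4}$, so the union of two stuck sets is stuck. The union of all of them therefore has size less than $d^{1/4}$. W.h.p. no row is observed more than $\log^2d$ times, and (b) follows.

For (c), the failure probability is at most $N^3/\binom d\ell^2$, with $N\le11Bd$. If $r\le\log d$, use $\binom d\ell\ge\binom d2$. Otherwise use $\binom d\ell\ge\binom d5$. □

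### Proof of Theorem 1

**Necessity.** If (i) fails for a subspace, then $f_r\ge rn-Nm>0$. If row $i$ is observed fewer than $r$ times, choose $w\ne0$ orthogonal to the corresponding $v_j$. Then $e_iw^{\mathsf T}$ annihilates $\mathcal W_r$ but not $S^\perp\otimes\mathbb R^r$, so again $f_r>0$.

By Lemma 1 and the constant rank theorem, the nearby parameters that produce the same observations form a manifold of dimension $f_r$. On it the subspace determines the coefficients. Hence there are infinitely many solutions.

**Finiteness.** Assume (i) and (ii). By Theorem 2, we may assume $f_r=0$ for every subspace. The true parameter vector $\theta$ has $P=Krn+r\sum_kN_k$ coordinates, and the observed entries have transcendence degree $P$.

Take any solution $S'_1,\dots,S'_K$. Give each column a *label* $h$ such that $S'_h$ fits it. Choose bases containing an identity block, and coefficients for the columns. This gives another vector $\theta'$ with $P$ coordinates, in which the observed entries are polynomials. So $\theta'$ is generic and is algebraic over the observed entries. (Gortler et al. (2019) use a similar dimension argument for unlabeled distances.) The solutions thus form a countable semialgebraic set, which is finite.

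**Uniqueness.** Assume (i⁺) and (ii). Call a column *removable* if its subspace still has $f_r=0$ without it. Deducing uniqueness from such redundancy is an idea from rigidity theory (Tanigawa, 2015).

The probability that (ii) holds for a subspace but fails after deleting a given column is at most $\min\{p,dq_{N-1}\}$. By (1) and (4), this is at most $\min\{\alpha B/d,\ de^{-cB}\}\le d^{-c}$. Apply Theorem 2 to $N_k-1$ columns, and then Markov's inequality. We may thus assume that all but $\varepsilon^2N_k$ columns of each subspace are removable.

We also assume the conclusions of Lemmas 5 and 6 for every subspace. The sets $\widehat T_k$ are independent, and their laws are invariant under row permutations. Outside an event of probability $K^2d^{-1/3}$ they are therefore pairwise disjoint. The theorem is vacuous for $K>B^c$, so for small $c$ the total excluded probability is at most $CKB^{-c}$.

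Fix a solution, labels and $\theta'$ as above.

*Step 1: if a removable column $j$ of $S_k$ has label $h$, then $(S'_h)_{\omega_j}=(S_k)_{\omega_j}$.*

The observations outside column $j$ have transcendence degree $P-r$. They are polynomials in the $P-r$ coordinates of $\theta'$ other than that column's coefficients. So $S'_h$ is algebraic over these observations, and hence over the coordinates of $\theta$ other than $v_j$. The linear condition $(U_kv_j)_{\omega_j}\in(S'_h)_{\omega_j}$ must therefore hold identically in $v_j$. This proves the claim.

*Step 2: after renumbering, $S'_k$ and $S_k$ agree on a giant set.*

Fix $k$. Let $J_h$ be the removable columns of $S_k$ with label $h$, and let $Y_h=\sum_{j\in J_h}W_{\omega_j}\subset S_k^\perp$. The $S'_h$ are jointly generic. By Lemma 1(b), the projections $(S'_h)_{\omega_j}$, over all $h$ and $j\in J_h$, have transcendence degree $r\sum_h\dim Y_h$. By Step 1 they are rational functions of $S_k$. Hence $\sum_h\dim Y_h\le n$.

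Apply Lemma 2(b) to every $Y_h$, and Lemma 5 to all the resulting sets together. We obtain an index $h$ and a giant $R$ with $W_R\subset Y_h$. Step 1 gives $Y_h\perp S'_h$, so $(S'_h)_R=(S_k)_R$.

Different true subspaces do not agree on any $r+1$ rows, so different $k$ give different $h$. Renumber so that $h=k$. Enlarge $R$ to a maximal set $R_k$ on which $S'_k$ and $S_k$ agree, and let $T_k=[d]\setminus R_k$.

Choose a basis $U'_k$ of $S'_k$ equal to $U_k$ on $R_k$. Suppose a column $j$ of $S_k$ has label $k$ and is private to $i$ in $T_k$. Its entries in $R_k$ force its coefficient vector in the basis $U'_k$ to be $v_j$. So row $i$ of $U'_k-U_k$ is orthogonal to $v_j$. Any $r$ of the $v_j$ are independent, so maximality gives:

$(\ast)$ No row of $T_k$ has $r$ private columns from $S_k$ with label $k$.

*Step 3: $T_k$ is stuck for the pattern of $S_k$.*

Suppose $i\in T_k$ has $r+2$ private columns. By Lemma 6(c), we can choose $r+1$ of them, with subsets $\tau_0,\dots,\tau_r$ of their patterns, such that the $\tau_a$ have size $r+1$, contain $i$, and are not all equal.

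The entries in $\tau_a\setminus\{i\}$ determine the true coefficient vector $v_a$ through $U'_k$. The entry $x_{ia}$ in row $i$ is a fixed linear function of $v_a$. So the square matrix with rows $(v_a^{\mathsf T},x_{ia})$ is singular. Singularity is unaffected by a change of basis of $S'_k$. It is thus an algebraic relation between $S'_k$ and the selected entries.

By $(\ast)$, some selected column has a label $h\ne k$. For the selected columns with this label, the sum $\sum W_{\tau_a}\otimes v'_a$ formed from $\theta'$ is direct. For at most $r$ columns, this holds because the $v'_a$ are independent. For $r+1$ columns, a relation would force all the lines $W_{\tau_a}$, and hence all the $\tau_a$, to coincide.

By Lemma 1(a), the selected entries with label $h$ are algebraically independent. They depend only on the part of $\theta'$ belonging to label $h$. They are therefore independent over the rest of $\theta'$, which determines $S'_k$ and the other selected entries. The other rows of the square matrix number at most $r$ and are linearly independent. So its determinant is a nonzero polynomial in the entries with label $h$, a contradiction.

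*Step 4: conclusion.*

Suppose a column $j$ of $S_k$ has label $h\ne k$. Since $\theta'$ is generic, it does not fit $S'_k$, so $\omega_j$ meets $T_k$. Since $\theta$ is generic, it does not fit $S_h$, so $\omega_j$ meets $T_h$. By Step 3, $\widehat T_k$ meets $\widehat T_h$, a contradiction.

Thus all labels are correct. Now $(\ast)$ and Lemma 6(a) force every $T_k$ to be empty, so $S'_k=S_k$. □

### Proof of Theorem 2

It suffices to show that w.h.p. all but $\varepsilon^2N$ of the $\omega_j$ are locked. To see this, apply Lemma 2(b) to $Y=\{\lambda:\lambda\otimes\mathbb R^r\subset\mathcal W_r\}$. Lemma 5 then gives a giant maximal locked set $R$.

Suppose (ii) holds and $R\ne[d]$. By Lemma 6(a), some $i\notin R$ has $r$ private columns in the complement of $R$. For each of them, (2) gives $W_{R\cup\{i\}}\otimes v_j\subset\mathcal W_r$. These $v_j$ span $\mathbb R^r$, so $R\cup\{i\}$ is locked, a contradiction. Hence $R=[d]$ and $f_r=0$.

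**The case $\mu\ge2r$.** For fixed $Z\supset S$ with $z=z(Z)$, a random pattern satisfies $\mathbb E\Delta(Z,\omega)\ge mz/n$. Indeed, reveal $r$ of its rows. The vectors of $Z$ that vanish there form a $z$-dimensional space, which projects isomorphically onto some $z$ of the other $n$ rows. The number of these rows in $\omega$ is a lower bound for $\Delta(Z,\omega)$.

Apply Lemma 4 with $b=r$, $\kappa=m/n$, $\xi=0$ and $L=\lceil3N/4\rceil$. The expected number of unlocked patterns is at most $5nre^{-\mu/24}\le5mNe^{-\mu/24}$. Markov's inequality and (4) finish this case.

**The case $\mu<2r$.** Here $r\ge c\sqrt B$ and $\ell\le Cr$. Put $\delta=r^{-1/100}$ and $s_0=\lceil\sqrt\delta\,d/m\rceil$.

We claim that w.h.p. any $s$ patterns, with $1\le s\le s_0$, cover at least $r+sm$ rows. For $s\ge2$, put $x=(s-1)m/d<\sqrt\delta$ and $y=p+x\le(1+\gamma)/2$. A violating family lies in its first pattern together with $xd$ further rows. The probability that one exists is at most
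$$N\binom N{s-1}\binom d{xd}y^{\ell(s-1)}\le N\Big[\frac{2er}x\Big(\frac{ey}x\Big)^my^r\Big]^{s-1}.$$
Since $y/x\le1+\ell/m$, the bracket is at most $Cr^2e^{2\sqrt{m\ell}}y^{r-1}$. If $p\le\delta^{1/4}$, then $y=o(1)$ and $\sqrt{m\ell}\le Cr$. Otherwise $m/\ell\le x/p\le\delta^{1/4}$, so $\sqrt{m\ell}=o(r)$. In both cases the bracket is at most $y^{r/2}$.

If $s\ell\le\sqrt d$, then $y\le d^{-1/2}$. If not, then $r(s-1)\ge c\sqrt d$. So $y^{r(s-1)/2}\le d^{-10}$. Summing over $s$, with $N\le2d^2$, proves the claim.

Any $rs_0$ or fewer columns can be split into $r$ groups of size at most $s_0$. By Lemma 2(a) and (3), their spaces $W_{\omega_j}\otimes v_j$ form a direct sum. Thus every nontrivial relation
$$\sum_j\lambda_j\otimes v_j=0,\qquad\lambda_j\in W_{\omega_j},\tag{5}$$
has more than $rs_0\ge\max\{r,\sqrt\delta N/2\}$ nonzero terms.

Call an entry *redundant* if deleting it leaves $\mathcal W_r$ unchanged. Call column $j$ *small* if $|\Gamma_j|<\ell+\delta d$. Choose $i$ uniformly from $\omega_j$, and condition on $\omega_j\setminus\{i\}$ and the other patterns. Then $i$ is uniform on $d-\ell+1$ rows. If its entry is redundant, (2) shows that $\Gamma_j$ equals the closure computed without that entry. This latter set is fixed by the conditioning and must contain $i$. So the probability that the entry is redundant and the column is small is at most
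$$\frac{\delta d+1}{d-\ell+1}\le C\delta.$$
The expected number of redundant entries in small columns is therefore at most $C\delta N\ell$. By Markov's inequality, with probability $1-C\sqrt\delta$ there are fewer than $\sqrt\delta Nr/4$ of them.

If $f_r=0$, all patterns are locked. Otherwise $\dim\mathcal W_r<rn\le Nm$, so a relation (5) exists. Each nonzero $\lambda_j$ has more than $r$ nonzero coordinates. Each such coordinate $i$ is a redundant entry, because $W_{\omega_j}=W_{\omega_j\setminus\{i\}}+\mathbb R\lambda_j$. Hence fewer than half of the columns in the relation are small, and at least $r/2$ columns are not small. By Theorem 3, at most $150\delta^2N\le\varepsilon^2N$ patterns are unlocked. □

### Proof of Theorem 3

Put
$$\eta=\delta^3,\qquad b=\lceil\delta^{-3}\rceil,\qquad L=\lceil(1-\delta/40)bn/m\rceil,$$
and define
$$g(z)=\mathbb E\min\{m,\mathrm{Bin}(\ell,z/d)\}.$$
We have $N\ge cd$, $L\le bd$, $N/L\le Cr$ and $L/N\le2b/r\le\eta$.

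**Lemma 7.** *For fixed $Z\supset S$, a uniform $\ell$-set $\omega$, and $\nu\ge0$,*
$$\mathbb Ee^{-\nu\Delta(Z,\omega)}\le\exp\big(g(z(Z))(e^{-\nu}-1)\big).$$

*Proof.* Obtain $\omega$ from $[d]$ by deleting uniformly random rows. Let $\sigma$ be the current set. Alongside it run a counter $X$, which starts at $z(Z)$ and drops by one with probability $X/|\sigma|$ at each step. Its final law is hypergeometric. We couple the two processes so that $\Delta(Z,\sigma)\ge\min\{|\sigma|-r,X\}$ throughout.

Consider the rows indexed by $\sigma$ in a basis matrix of $Z$. If they are independent, they remain so, and the inequality holds from then on. Otherwise $\Delta\ge X$, and they contain a minimal dependent set. This set has rank at least $r$, since $Z\supset S$. So at most $\Delta$ rows lower the rank when deleted. If $\Delta>X$, any step preserves the inequality. If $\Delta=X$, we can make $X$ drop whenever $\Delta$ does.

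The function $x\mapsto e^{-\nu\min\{m,x\}}$ is convex. Replacing the hypergeometric variable by $\mathrm{Bin}(\ell,z(Z)/d)$ can therefore only increase its expectation (Hoeffding, 1963, Theorem 4).

Finally, $V=\min\{m,\mathrm{Bin}\}$ is self-bounding: zeroing one Bernoulli summand lowers it by at most one, and these decreases sum to at most $V$. Self-bounding variables satisfy $\log\mathbb Ee^{-\nu V}\le(e^{-\nu}-1)\mathbb EV$ (Boucheron et al., 2013, Theorem 6.12). □

**Lemma 8.** *With probability at least $1-e^{-\sqrt d}$ the following holds. Let $J$ be any set of at most $L$ columns. Let $\mathcal F$ arise from $(\omega_j)_{j\in J}$ by arbitrarily enlarging at most $3b$ sets. Then for $1\le a\le b$, the space $Z=Z_a(\mathcal F)$, with $z=z(Z)$, satisfies*
$$\sum_{j\notin J}\Delta(Z,\omega_j)\ge(1-3\eta)Ng(z)-\eta N.\tag{6}$$

*Proof.* A *choice* consists of $J$, the level $a$, the columns to enlarge and the rows to add to them. The number of choices is at most
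$$b(eN/L)^L2^L2^{3bd}\le e^\Lambda,\qquad\Lambda=\delta^{-4}d.$$
Fix a choice and condition on $(\omega_j)_{j\in J}$. Then $Z$ is fixed, and the remaining $M\ge(1-\eta)N$ patterns are independent.

By Lemma 7, outside probability $e^{-2\Lambda}$ the sum in (6) is at least
$$Mg(z)-2\sqrt{\Lambda Mg(z)}\ge(1-2\eta)Ng(z)-\delta^{-7}d.$$
This proves (6) if $m\le\delta^{11}r$, since then $N\ge\delta^{-11}n$. It also proves (6) if $g(z)\ge\delta^{-11}$, since $N\ge cd$.

We may now assume $m>\delta^{11}r=\delta^{-89}$, $z\ge1$ and $g(z)<\delta^{-11}$. Then $pz\le\delta^{-12}$, because otherwise the binomial variable defining $g$ would exceed $\delta^{-12}/2$ with probability at least $1/2$. We split $Z$ into a part supported on few rows and a part that is spread out.

Put $\beta=\delta^{31}$, and write $\mathbb R^T$ for the vectors supported on $T$. Among sets of size at most $n$, choose $T$ to maximize
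$$\dim(Z\cap\mathbb R^T)-\frac{z|T|}{\beta d}.$$
As $S\cap\mathbb R^T=0$, the dimension $z_0=\dim(Z\cap\mathbb R^T)$ is at most $z$. Comparison with the empty set gives $|T|\le\beta d$. Choose $I\subset T$ such that $Z\cap\mathbb R^T$ projects isomorphically onto $\mathbb R^I$. Since $\beta\ell=o(m)$, a random pattern has $|\omega\cap T|\le m/2$ outside probability $e^{-cm}$, even conditionally on containing a given row.

*The spread-out part.* Condition on $\omega\cap T$, of size at most $m/2$, and reveal $\omega\setminus T$ in random order. Let $Z'$ be the vectors of $Z$ that vanish on the revealed rows. After $r$ rows, $\dim Z'=z$, and at least $m/2$ rows remain.

From then on, $T$ and the support of $Z'$ together occupy at most $n$ rows. By the choice of $T$, as long as $\dim Z'\ge z_0+\eta z$, that support has at least $\eta\beta d$ rows outside $T$. The next row then lowers $\dim Z'$ with probability at least $\eta\beta$.

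Put $h=p(z-z_0-\eta z)_+\le\delta^{-12}$. Since $\eta\beta m\ge\delta^{-55}$, the total decrease is at least $h$ outside probability $e^{-c\eta\beta m}$. Call a column exceptional if $|\omega\cap T|>m/2$ or its decrease is less than $h$. The probability of more than $\eta N$ exceptional columns is at most $2^Ne^{-c\eta^2\beta mN}\le e^{-2\Lambda}$.

*The part on few rows.* The final $Z'$ contains $Z\cap\mathbb R^T$. So the rows of $\omega\cap I$ lower its dimension by a further $|\omega\cap I|$. The total decrease from $z$ over all rows of $\omega$ is $\Delta(Z,\omega)$. With
$$w(\omega)=|\omega\cap I|\,\mathbf 1\{|\omega\cap T|\le m/2\},$$
we thus have $\Delta\ge w$ for every column, and $\Delta\ge h+w$ for every non-exceptional one.

We have $\mathbb Ew\ge(1-\eta)pz_0$ and $\mathbb Ew^2\le pz_0(1+pz_0)\le2\delta^{-24}$. A sum of independent nonnegative variables $w_j$ falls $s$ below its mean with probability at most $\exp(-s^2/(2\sum\mathbb Ew_j^2))$. This follows from $e^{-x}\le1-x+x^2/2$ for $x\ge0$. Hence, for fixed $(J,I,T)$,
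$$\sum_{j\notin J}w(\omega_j)\ge(1-\eta)Mpz_0-\eta N$$
outside probability $e^{-\delta^{30}N/4}$.

This last event depends only on $(J,I,T)$, so here we take a separate union bound, over triples with $|J|\le L$, $I\subset T$, $|T|\le\beta d$ and $p|I|\le\delta^{-12}$. The logarithm of their number is at most
$$L\log(eN/L)+\beta d\log(2e/\beta)=o(\delta^{30}N).$$

Adding the two parts, the sum in (6) is at least
$$(1-2\eta)N(h+pz_0)-\eta N\ge(1-3\eta)Npz-\eta N.$$
Since $g(z)\le pz$, this proves (6). The total failure probability is at most $2e^{-\Lambda}+e^{-c\delta^{30}d}\le e^{-\sqrt d}$. □

We can now prove Theorem 3. Fix a pattern that satisfies Lemma 8 and has at least $r/2$ closures of size at least $\ell+\delta d$. Put $\sigma_j=\Gamma_j$ for exactly $\lceil r/2\rceil$ of these columns, and $\sigma_j=\omega_j$ for all others. This family has the same $\mathcal W_r$, and hence the same locked sets.

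Put $\kappa=(1+\delta/20)m/n$, which is less than one because $m/n\le\gamma$. Let $J$ have at most $L$ columns, at most $3b$ of them enlarged. We claim that for $1\le a\le b$, the space $Z=Z_a((\sigma_j)_{j\in J})$ satisfies
$$\sum_{j\notin J}\Delta(Z,\sigma_j)\ge N(\kappa z-\eta),\qquad z=z(Z).\tag{7}$$

Let $z_1=n-\delta d/2$. The variable $\ell-\mathrm{Bin}(\ell,z_1/d)$ has mean $pr+\delta\ell/2\le(\gamma+C\delta)r$. It exceeds $r$ with probability at most $e^{-cr}\le\eta$, so $g(z_1)\ge(1-\eta)m$. The function $g$ is increasing and concave, since $g'(z)=p\,\mathbb P(\mathrm{Bin}(\ell-1,z/d)<m)$. Therefore (6) gives
$$\sum_{j\notin J}\Delta(Z,\omega_j)\ge(1-4\eta)Nm\min\{1,z/z_1\}-\eta N.$$
If $z\le z_1$, then (7) follows from $n/z_1\ge1+\delta/2$. If $z>z_1$, each enlarged set satisfies
$$\Delta(Z,\Gamma_j)\ge|\Gamma_j|-r-(n-z)\ge m+\delta d/2\ge\Delta(Z,\omega_j)+\delta d/2.$$
At least $r/4$ enlarged sets lie outside $J$. They add at least $r\delta d/8\ge\delta Nm/16$ to the sum, and (7) follows again.

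Now order the $\sigma_j$ at random. The expected number of enlarged sets among the first $L$ is at most $b$, so there are more than $3b$ with probability at most $e^{-b}$. Since $\kappa z\le2m$ and $2me^{-b}\le\eta$, inequality (7) gives the hypothesis of Lemma 4(a) with $\xi=2\eta$. Also $L\kappa\ge(1+\delta/50)b$ and $nb\le CrL$. Hence
$$\mathbb Ef_b(\mathcal F_L)\le nbe^{-c\delta^2b}+2\eta L\le3\eta L.$$

Take the first $\lceil r/b\rceil$ consecutive blocks of length $L$. Each has the same distribution as the first. Their total length is
$$t\le\frac{rn}m\Big(1+\frac br\Big)\Big(1-\frac\delta{40}+\frac1b\Big)\le\Big(1-\frac\delta{50}\Big)N.$$
By (3) and monotonicity in the level, $\mathbb Ef_r(\mathcal F_t)\le3\eta N$. Lemma 4(b) bounds the number of unlocked $\sigma_j$ by $150\eta N/\delta=150\delta^2N$. Since $\omega_j\subset\sigma_j$, the same bound holds for the $\omega_j$. □

### Proof of Corollary 1

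By Chernoff's inequality, (ii) fails for one subspace with probability at most $d\exp(-(D-r)^2/(2D))$.

In case 1, randomly discard entries until $\ell=\lceil\max\{2r,12\log d\}\rceil$. Then $D\ge\ell$, and the bound is at most $d^{-1/2}$. In cases 2 and 3, already $N=rn/m$ gives $D\ge5r/3$ and $D\ge5r^2/6$, respectively. The bounds are then $d^{-1/15}$ and $d^{-2/3+o(1)}$. In each case (1) and (i⁺) hold, so Theorem 1 gives uniqueness.

For exactness, let every $N_k=rn/m$. Form a second clustering by exchanging the first columns of clusters 1 and 2. By Theorem 2 and the bounds above, with probability tending to one $f_r=0$ for every cluster in both clusterings.

Choose parameters that are generic except that $U_1=U_2$. Both clusterings map this point to the same observed entries. Both Jacobians are square and block diagonal. Each block is evaluated at a generic point of its own parameters, so it is invertible. By the inverse function theorem, the observations from every nearby parameter vector also have an explanation with the second clustering.

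That explanation contains a subspace fitting columns from two different true clusters. For generic nearby parameters, no true subspace does so. Uniqueness therefore fails almost everywhere in an open set. □
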